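# The Backward Pass of LipsFormer: A Square-Root Law for Derivatives and a Sharp Threshold for DropPath

Claude

*Autonomous unpublished manuscript*

## Abstract

LipsFormer certifies its forward pass by multiplying the Lipschitz constants of its blocks, and it is trained with DropPath. We ask when this certificate also guarantees that the gradient computed with DropPath is close to the gradient of the certified network. For $L$ blocks with residual weight $\alpha$, the sharp threshold is $\alpha\asymp L^{-2/3}$. Below it, the two input gradients agree. Above it, one can vanish while the other has norm one, even when the outputs agree.

The threshold comes from a general law: *under composition of 1-Lipschitz maps of Euclidean space, bounds on third derivatives add, up to an absolute constant.* More generally, the $k$-th derivative of a composition of $L$ smooth 1-Lipschitz blocks is $O(L^{(k-1)/2})$, where the chain rule gives $O(L^{k-1})$. The blocks are arbitrary and the constants are dimension-free. For second derivatives we also prove the law, up to logarithms, in the maximum norm over tokens. A stack of scaled cosine similarity attention blocks attains every exponent.

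## 1 Introduction

Lipschitz bounds are a common way to reason about the stability of Transformers. After Kim et al. [2] showed that dot-product attention has no such bound, Qi et al. [1] built LipsFormer from modules that do. Their analysis of weighted residual shortcuts and DropPath concerns the forward pass, and they leave the backward pass open.

Earlier work relevant to the backward pass falls into four groups. (1) *Curvature bounds.* Second derivatives [3–6] and third derivatives [7] have been bounded by recursions over layers. When the Lipschitz constants equal one, chain-rule recursions give orders $L$ and $L^2$. (2) *Residual scaling.* Large et al. [8] and Wong et al. [9] obtain smoothness independent of depth by taking $\alpha$ of order $1/L$. (3) *Constrained blocks.* Newhouse et al. [10] and Furuya et al. [11] design Transformers with layerwise Lipschitz control. (4) *Random dropping.* Stochastic depth [12] has been studied as a regularizer [13], and dropout in residual networks has been studied in large-depth limits [14].

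In this paper, we ask how large $\alpha$ can be before DropPath corrupts the gradient of a certified network. The answer depends on a fact that the chain rule misses: the forward certificate itself limits how much curvature can accumulate.

Our contributions are the following.

- We bound all derivatives of a composition of arbitrary smooth 1-Lipschitz blocks, halving each depth exponent of the chain rule (Theorem 1).
- We prove the second-derivative bound, up to logarithms, in the maximum norm over tokens, with no dependence on sequence length or width (Theorem 2).
- We show that DropPath preserves the input gradient when $\alpha\ll L^{-2/3}$, and that the Hessian in the weights stays bounded when $\alpha\lesssim L^{-3/5}$ (Theorems 3 and 4).
- We give one LipsFormer for which all these exponents are attained (Theorem 5).

## 2 Preliminaries

Hidden states are sequences of $N$ tokens in $\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm and use it by default. The *token norm* of $u=(u_1,\dots,u_N)$ is $\max_j|u_j|$. For a map $T$, we write $\|D^kT\|$ for the supremum over $x$ of the multilinear operator norm of $D^kT(x)$. A map is *nonexpansive* if it is 1-Lipschitz.

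**Definition 1.** For a network $F=T_L\circ\dots\circ T_1$, put
$$\gamma_l=\|D^3T_l\|,\qquad \Gamma_k=\sum_{l=1}^L\|D^kT_l\|,\qquad \Gamma=\Gamma_3 .$$
Given an input $x_0=x$, put $x_l=T_l(x_{l-1})$, $J_l=DT_l(x_{l-1})$ and $H_l=D^2T_l(x_{l-1})$.

The quantity $\|D^2F\|$ is the Lipschitz constant of the Jacobian, and so of the backward pass. We use the following form of the Landau–Glaeser inequality [15, 16].

**Lemma 1.** Let $T$ be a nonexpansive $C^3$ map from a normed space to a Euclidean space, with $\|D^3T\|\le\gamma$. Let $J,H$ be its first two derivatives at a point. If $\|v\|\le1$, then
$$\langle w,H[u,v]\rangle^2\le2\gamma\,\|u\||w|\,\big(\|u\||w|-\langle w,Ju\rangle\big).$$

*Proof.* The function $g(t)=\|u\||w|-\langle w,DT(x+tv)u\rangle$ is nonnegative, and $|g''|\le M:=\gamma\|u\||w|$. Hence $g(0)+tg'(0)+Mt^2/2\ge0$ for all $t$, which gives $g'(0)^2\le2Mg(0)$. ∎

We also use Banach's theorem [17]: a symmetric multilinear form on a Euclidean space has norm $\sup_{|u|=1}|B[u,\dots,u]|$.

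## 3 An Assumption on the Forward Pass

CenterNorm is affine, so a residual block of LipsFormer has the form
$$T_l(x)=A_l\big(x+\alpha f_l(x)\big)+b_l .$$
The branch $f_l$ is a convolution, a GELU feed-forward layer, or scaled cosine similarity attention (SCSA). Each has bounded derivatives of every positive order. For SCSA, this holds because it is a smooth function of the bounded vectors $z/\sqrt{|z|^2+\epsilon}$, where $z$ is linear in the input.

The block's certificate in [1] is $\lambda_l=\|A_l\|(1+\alpha\operatorname{Lip}f_l)$.

**Assumption 1.** We have $0<\alpha\le1$. For every $l$, the branch $f_l$ is $C^3$, $\|D^kf_l\|\le\kappa$ for $k=1,2,3$, and $\lambda_l\le1$.

The blocks are then nonexpansive, and $\Gamma\le\kappa\alpha L$.

It is enough that $\prod_l\max(1,\lambda_l)\le K$. Indeed, divide the $l$-th hidden state by $\Lambda_l=\prod_{k\le l}\max(1,\lambda_k)$. This replaces $A_l$ by $A_l/\max(1,\lambda_l)$ and $f_l$ by $f_l(\Lambda_{l-1}\,\cdot)/\Lambda_{l-1}$, so Assumption 1 holds with $\kappa K^2$ in place of $\kappa$.

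The choice $\|A_l\|=1$, $\alpha=1/L$ analyzed in [1] gives $K=e^\kappa$, and there the chain rule already gives bounds independent of depth. Our results matter when $\alpha L$ is large and the CenterNorm gain keeps the certificate bounded.

## 4 The Backward Pass of LipsFormer

### 4.1 A Square-Root Law Instead of the Chain Rule

**Theorem 1.** Let $T_1,\dots,T_L$ be nonexpansive $C^3$ maps between Euclidean spaces. Then
$$\|D^2F\|\le3\sqrt\Gamma,\qquad \|D^3F\|\le55\,\Gamma .$$
If the maps are $C^k$ with $k\ge3$, then
$$\|D^kF\|\le k!\,(40\omega)^{k-1},\qquad \omega=\max_{3\le m\le k}(\Gamma_m/m!)^{1/(m-1)} .$$

The proof is in Appendix A. The idea is that a tangent vector can lose its length only once, so the losses over all blocks have a bounded sum. Lemma 1 controls changes of length by the square root of the loss. It does not control rotations, which lose no length. We control those through the symmetry of the second derivative.

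### 4.2 The Token Norm

Attention is often certified in the token norm [8, 10], because its constants there do not depend on $N$. The Euclidean proof does not apply in this norm, but the law survives.

**Theorem 2.** Let $T_1,\dots,T_L$ be $C^3$ and nonexpansive in the token norm, and measure all derivatives in that norm. Then, for an absolute constant $C$,
$$\|D^2F\|\le C\sqrt\Gamma\,\log^{5/2}(eL).$$

The proof, in Appendix B, represents backpropagation as a random walk over tokens. The case $D=1$ covers the $\ell^\infty$ norm, which is the other norm used in [1].

### 4.3 DropPath

With the usual rescaling, DropPath replaces $f_l$ by $\xi_lf_l$. The $\xi_l$ are independent, equal to $0$ with probability $p$ and to $1/(1-p)$ otherwise. We call the resulting network $F^\xi$ and take $0<p\le1/2$.

**Theorem 3.** Suppose Assumption 1 holds, and let $x$ be an input with $|f_l(x_{l-1})|\le\kappa$ for all $l$. There is $C=C(\kappa)$ such that
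$$\mathbb E|F^\xi(x)-F(x)|^2\le e^{Cp\alpha^2L}-1$$
and, for every unit vector $w$,
$$\mathbb E\big|DF^\xi(x)^\top w-DF(x)^\top w\big|\le C\sqrt{p\,\alpha^2L\,(1+\alpha L)} .$$

The proof is in Appendix C. Outputs therefore agree when $\alpha\ll L^{-1/2}$, and gradients agree when $\alpha\ll L^{-2/3}$.

### 4.4 Curvature in the Weights

Now let $f_l$ depend on weights $\theta_l$, jointly $C^2$ with the input.

**Theorem 4.** Suppose Assumption 1 holds at the current weights. Suppose also that $\partial_\theta f_l$, $\partial_x\partial_\theta f_l$ and $\partial_\theta^2f_l$ have norm at most $\kappa$ at $(x_{l-1},\theta_l)$. Then for every weight perturbation $v=(v_1,\dots,v_L)$,
$$|D_\theta^2F(x)[v,v]|\le C(\kappa)\Big(\alpha+\alpha^2L\big(1+\sqrt{\alpha L}\big)\Big)\sum_l|v_l|^2 .$$

The proof is in Appendix D.

## 5 Sharpness

### 5.1 Setup

Take one token, so that the Euclidean and token norms coincide. SCSA with $W^V=I$ and $\nu=\epsilon=1$ is then $n(x)=x/\sqrt{1+|x|^2}$. Fix a unit vector $e\perp\mathbf 1$, use it as an output bias, and set
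$$f_l=n+e,\qquad A_l=\frac{I-\mathbf 1\mathbf 1^\top/D}{1+\alpha},\qquad b_l=-\frac{\alpha}{1+\alpha}\,e .$$
Since $\operatorname{Lip}n=1$, we have $\lambda_l=1$. Taking the output biases as the weights, the hypotheses of Theorems 3 and 4 hold with an absolute $\kappa$.

**Theorem 5.** This network has the following properties, where $c>0$ is absolute and $c_k>0$ depends only on $k$.

1. For $k\ge2$ and $\alpha L$ large enough in terms of $k$, $\|D^kF\|\ge c_k(\alpha L)^{(k-1)/2}$.
2. If $\alpha L\ge8$, then $\|D^2_\theta F(x)\|\ge c\,\alpha^{5/2}L^{3/2}$ at some input $x$.
3. We have $DF(0)^\top e=e$. If $\alpha$ is small enough in terms of $p$, then
$$\mathbb E|DF^\xi(0)^\top e|\le2\exp\big(-c\sqrt p\,\alpha^{3/2}L\big).$$

The proof is in Appendix E. For fixed $p$ and $L^{-2/3}\ll\alpha\ll L^{-1/2}$, DropPath leaves the output of this network asymptotically unchanged and sends its gradient at the origin to zero.

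### 5.2 Comparison with Chain-Rule Bounds

The table assumes $\alpha L\ge1$ and uniformly smooth branches. In the last two rows, the middle entries come from inserting chain-rule estimates into our proofs.

| Quantity | Chain rule | This paper (sharp) |
|---|---|---|
| Second derivative | $\alpha L$ | $(\alpha L)^{1/2}$ |
| $k$-th derivative | $(\alpha L)^{k-1}$ | $(\alpha L)^{(k-1)/2}$ |
| DropPath preserves the gradient | $\alpha\ll L^{-3/4}$ | $\alpha\ll L^{-2/3}$ |
| Bounded Hessian in the weights | $\alpha\lesssim L^{-2/3}$ | $\alpha\lesssim L^{-3/5}$ |

### 5.3 Ablation of the Hypotheses

**Third derivatives.** Bounds on second derivatives do not suffice. Let $T(0)=0$ and $T'(y)=1-\frac12\min(|y|,1)$. On $(0,1]$ we have $1/T(y)\ge1/y+1/4$, so the $L$-th iterate is at most $4/L$ there. Its slope at $0$ is $1$, so its derivative has Lipschitz constant of order $L$.

**Blockwise certificate.** An end-to-end Lipschitz bound does not suffice. Double the input $L$ times, apply $n$, and halve it $L$ times. The network is nonexpansive and $\Gamma=O(1)$, but its second derivative has order $2^L$.

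## 6 Conclusion

A blockwise Lipschitz certificate halves the depth exponent of every higher derivative of a smooth network. For LipsFormer, this places the threshold for accurate DropPath gradients at $\alpha\asymp L^{-2/3}$. The results concern the worst case over certified networks and make no claim about typical trained weights. We do not know whether Theorem 2 needs a logarithm, and we have proved Theorems 1, 3 and 4 only in the Euclidean norm.

## A Proof of Theorem 1

### A.1 One Block

Let $T,J,H,\gamma$ be as in Lemma 1, with Euclidean domain. For a pair $\mathbf a=(a,a')$ of an input vector and an output vector, define
$$\psi(\mathbf a)=|a|^2+|a'|^2-2\langle a',Ja\rangle .$$
This is a nonnegative quadratic form, since $\|J\|\le1$.

**Lemma 2.** If all six vectors in $\mathbf a,\mathbf b,\mathbf c$ have norm at most $1$, then
$$\langle c',H[a,b]\rangle^2\le3\gamma\big(\psi(\mathbf a)+\psi(\mathbf b)+\psi(\mathbf c)\big).$$

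*Proof.* Put $\Phi(\mathbf z)=\langle z',H[z,c]\rangle$. Lemma 1 and $2|z||z'|\le|\mathbf z|^2$ give, for every pair $\mathbf z$,
$$|\Phi(\mathbf z)|\le\sqrt{\gamma/2}\,|\mathbf z|\sqrt{\psi(\mathbf z)}.$$
Define
$$S(\mathbf a,\mathbf b;c)=\langle a',H[b,c]\rangle+\langle b',H[a,c]\rangle=\tfrac12\big(\Phi(\mathbf a+\mathbf b)-\Phi(\mathbf a-\mathbf b)\big).$$
Apply Cauchy–Schwarz, and then the parallelogram law to both $|\cdot|^2$ and $\psi$. This gives
$$S(\mathbf a,\mathbf b;c)^2\le\tfrac\gamma2\big(|\mathbf a|^2+|\mathbf b|^2\big)\big(\psi(\mathbf a)+\psi(\mathbf b)\big)\le2\gamma\big(\psi(\mathbf a)+\psi(\mathbf b)\big).$$
Since $H$ is symmetric,
$$2\langle c',H[a,b]\rangle=S(\mathbf c,\mathbf a;b)+S(\mathbf c,\mathbf b;a)-S(\mathbf a,\mathbf b;c).\tag{1}$$
The square of the right side is at most three times the sum of the three squares, and hence at most $12\gamma(\psi(\mathbf a)+\psi(\mathbf b)+\psi(\mathbf c))$. ∎

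### A.2 All Blocks

Fix the input, and let $\psi_l$ be the form associated with $J_l$. For a path $z=(z_0,\dots,z_L)$ and a source $r=(r_1,\dots,r_L)$, define
$$\|z\|_{\mathcal E}=\max\Big\{\max_l|z_l|,\ \Big(\sum_l\psi_l(z_{l-1},z_l)\Big)^{1/2}\Big\},\qquad \|r\|_*=\sup_{\|c\|_{\mathcal E}\le1}\sum_l|\langle c_l,r_l\rangle| .$$
Note that $\|r\|_*\le\sum_l|r_l|$.

For a forward path $z_l=J_lz_{l-1}$, we have $\psi_l=|z_{l-1}|^2-|z_l|^2$, so $\|z\|_{\mathcal E}\le|z_0|$. For a backward path $z_{l-1}=J_l^\top z_l$, we have $\psi_l=|z_l|^2-|z_{l-1}|^2$, so $\|z\|_{\mathcal E}\le|z_L|$.

Lemma 2, Cauchy–Schwarz in $l$, and homogeneity give
$$\big\|(H_l[a_{l-1},b_{l-1}])_l\big\|_*\le3\sqrt\Gamma\,\|a\|_{\mathcal E}\|b\|_{\mathcal E}.\tag{2}$$

**Lemma 3.** If $z_0=0$ and $z_l=J_lz_{l-1}+r_l$, then $|z_L|\le\|r\|_*$ and $\|z\|_{\mathcal E}\le2\|r\|_*$.

*Proof.* A backward path $c$ satisfies $\langle c_L,z_L\rangle=\sum_l\langle c_l,r_l\rangle$, which gives the first claim. Next,
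$$\psi_l(z_{l-1},z_l)=|z_{l-1}|^2-|z_l|^2+2\langle z_l,r_l\rangle .$$
Summing gives $|z_m|^2+\sum_{l\le m}\psi_l\le2\|r\|_*\|z\|_{\mathcal E}$ for every $m$, and the second claim follows. ∎

Let $|u|=1$, and let $z^{(j)}_l$ be the $j$-th Taylor coefficient at $t=0$ of $T_l\circ\dots\circ T_1(x+tu)$. The path $z^{(1)}$ is a forward path, so $\|z^{(1)}\|_{\mathcal E}\le1$. For $j\ge2$, the path $z^{(j)}$ satisfies Lemma 3 with source
$$r^{(j)}_l=\sum_{m=2}^j\frac1{m!}\sum_{j_1+\dots+j_m=j}D^mT_l(x_{l-1})\big[z^{(j_1)}_{l-1},\dots,z^{(j_m)}_{l-1}\big],$$
where all $j_i\ge1$.

By (2), $\|r^{(2)}\|_*\le\frac32\sqrt\Gamma$. Hence $|D^2F[u,u]|\le3\sqrt\Gamma$ and $\|z^{(2)}\|_{\mathcal E}\le3\sqrt\Gamma$. By (2) again, $\|r^{(3)}\|_*\le9\Gamma+\Gamma/6$. Hence $|D^3F[u,u,u]|\le55\Gamma$.

For general $k$ we may assume $\omega>0$, since otherwise $F$ is affine. Put $a_j=\|z^{(j)}\|_{\mathcal E}/\omega^{j-1}$. Use (2) for $m=2$, and use $\|r\|_*\le\sum|r_l|$ for $m\ge3$. Since $3\sqrt\Gamma\le3\sqrt6\,\omega\le8\omega$, we obtain
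$$a_j\le8\sum_{m\ge2}\ \sum_{j_1+\dots+j_m=j}a_{j_1}\cdots a_{j_m}\qquad(2\le j\le k).$$
Let $t=1/40$ and $\sigma_j=\sum_{i\le j}a_it^i$, so that $\sigma_1\le t$. If $\sigma_{j-1}\le2t$, then
$$\sigma_j-\sigma_1\le\frac{8\sigma_{j-1}^2}{1-\sigma_{j-1}}\le t .$$
By induction, $a_kt^k\le t$. Thus $|D^kF[u,\dots,u]|\le k!(40\omega)^{k-1}$. Banach's theorem, applied to each $\langle w,D^kF(x)\rangle$, turns these diagonal bounds into norm bounds. ∎

## B Proof of Theorem 2

In this appendix, $\|\cdot\|$ is the token norm, and $C$ and $\lesssim$ involve only absolute constants. We may assume $D\ge2$, by adding a coordinate that each block ignores and sets to zero.

### B.1 One Output Token

Consider one output token of one block. It is a nonexpansive map into $\mathbb R^D$, with derivatives $J,H$ at the current point and third derivative bounded by $\gamma$.

Fix a unit vector $w\in\mathbb R^D$, and write $(J^\top w)_j=\pi_js_j$ with $\pi_j\ge0$ and $|s_j|=1$. By duality,
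$$\delta:=1-\sum_j\pi_j\ge0 .$$
Let $e_j\perp s_j$ be unit vectors, and put $d=1-|Je|^2$. If $Z_j\perp s_j$ for all $j$, then $JZ\perp w$. In particular, $Je\perp w$.

For $\|Z\|\le1$, define
$$[Z]=\int_0^1\big(\delta+\pi\{j:|Z_j|>t\}\big)^{1/2}dt\ \ge\sqrt\delta .$$

**Lemma 4.** For $\|Z\|,\|v\|\le1$:

(a) $|Js-w|\lesssim\sqrt\delta$ and $|\langle w,H[s,v]\rangle|\lesssim\sqrt{\gamma\delta}$.

(b) $|\langle Je,Js\rangle|\lesssim\sqrt{\delta d}$ and $|\langle w,H[e,e]\rangle|\lesssim\sqrt{\gamma(\delta+d)}$.

(c) $|JZ|\lesssim[Z]$ and $|\langle w,H[Z,v]\rangle|\lesssim\sqrt\gamma\,[Z]$.

(d) $\big|\langle Je,JZ\rangle-\sum_j\pi_j\langle e_j,Z_j\rangle\big|\lesssim\sqrt{\delta+d}\,[Z]$.

*Proof.* Suppose $\|a\|\le1$ and $\langle w,Ja\rangle\ge1-\eta$. Expanding a square and using Lemma 1 give
$$|Ja-w|^2\le2\eta,\qquad\langle w,H[a,v]\rangle^2\le2\gamma\eta.\tag{3}$$
Taking $a=s$ proves (a).

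On the span of $s$ and $e$, the token norm is Euclidean, with orthonormal basis $s,e$. Cauchy–Schwarz for the nonnegative form $\|a\|^2-|Ja|^2$ gives
$$\langle Je,Js\rangle^2\le d(1-|Js|^2)\le2\delta d .$$
Now apply Lemma 2 on this plane to the pairs $(e,Je),(e,Je),(s,w)$, whose $\psi$-values are $d,d,2\delta$. This proves (b).

For (c) and (d), write $Z_j=\int_0^1(Z_j/|Z_j|)\mathbf 1_{|Z_j|>t}\,dt$. By linearity, it suffices to treat $Z$ supported on a set $I$, with $[Z]$ replaced by $\sqrt\mu$, where $\mu=\delta+\pi(I)$.

For (c), apply (3) to $a=s\mathbf 1_{I^c}\pm Z$ with $\eta=2\mu$, and subtract.

For (d), put $r_j=(J^\top Je)_j-\pi_je_j$. We must show that
$$\sum_{j\in I}|r_j|\lesssim\sqrt{\mu(\delta+d)}.\tag{4}$$
For $|t|\le1$, define
$$g_j(t)=\big(J^\top(w+tJe)\big)_j=\pi_j(s_j+te_j)+tr_j,\qquad U_j(t)=\frac{s_j+te_j}{\sqrt{1+t^2}},$$
$$\Delta_j=\sum_\pm\Big(|g_j(\pm t)|-\langle g_j(\pm t),U_j(\pm t)\rangle\Big).$$
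Both summands of $\Delta_j$ are nonnegative. Duality gives $\sum_j|g_j(t)|\le\sqrt{1+t^2}$, while
$$\sum_j\langle g_j(t),U_j(t)\rangle=\frac{1-\delta+t\langle Je,Js\rangle+t^2(1-d)}{\sqrt{1+t^2}} .$$
Adding the two signs yields $\sum_j\Delta_j\le2(\delta+t^2d)$.

*Case $\mu\ge d/4$.* Take $t=1$. The components of $r_j$ and $g_j(\pm1)$ orthogonal to $U_j(\pm1)$ have the same length. For any vector $g$ and unit vector $U$,
$$|g|^2-\langle g,U\rangle^2\le2|g|\big(|g|-\langle g,U\rangle\big).$$
Since $U_j(1)\perp U_j(-1)$, it follows that $|r_j|^2\le2(\sqrt2\pi_j+|r_j|)\Delta_j$. Thus $|r_j|\lesssim\sqrt{\pi_j\Delta_j}+\Delta_j$. Summing over $I$ and using $\delta+d\le5\mu$ gives (4).

*Case $\mu<d/4$.* For $0<t\le1/2$, the bound $|U_j(t)-U_j(-t)|\le2t$ gives
$$\Delta_j\ge2t|r_j|-2t^2|r_j|-4\pi_j\sqrt{1+t^2}\ge t|r_j|-5\pi_j .$$
Hence $\sum_I|r_j|\lesssim\mu/t+td$. Take $t=\sqrt{\mu/d}$, or let $t\to0$ if $\mu=0$. ∎

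Now let $\|u\|\le1/2$, and choose $e$ so that $u_j=m_js_j+\rho_je_j$ with $\rho_j\ge0$. The component of $Ju$ along $w$ is $m'=\sum_j\pi_jm_j$. Let $\rho'$ be the length of its orthogonal component. Put $\bar\rho=\sum_j\pi_j\rho_j$ and $q(\rho)=1-\sqrt{1-\rho^2}$. With products taken token by token, define
$$\varepsilon_1=[(m-m')s],\qquad\varepsilon_2=[(\rho-\bar\rho)e],\qquad\varepsilon_3=\bar\rho\sqrt d,\qquad\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3 .$$

**Lemma 5.** We have
$$|\langle w,H[u,u]\rangle|\lesssim\sqrt\gamma\,\varepsilon,\tag{5}$$
$$\varepsilon_3^2\le2\Big(\sum_j\pi_j\rho_j^2-\rho'^2\Big)+C(\varepsilon_1^2+\varepsilon_2^2),\tag{6}$$
$$q(\rho')\le\sum_j\pi_jq(\rho_j)+C\varepsilon_1\varepsilon.\tag{7}$$

*Proof.* We use $\sqrt\delta\le\min(\varepsilon_1,\varepsilon_2)$ throughout. Inequality (5) follows from Lemma 4(a)–(c) and the identity
$$H[u,u]=\bar\rho^2H[e,e]+H\big[m's+(m-m')s+(\rho-\bar\rho)e,\ u+\bar\rho e\big].$$

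Put
$$y_1=J((\rho-\bar\rho)e),\qquad y=J(\rho e)=\bar\rho Je+y_1,\qquad z=m'(Js-w)+J((m-m')s).$$
Then $Ju=m'w+y+z$, so $\rho'=|y+z|$. Lemma 4 and $\sum_j\pi_j(\rho_j-\bar\rho)=\delta\bar\rho$ give
$$|z|\lesssim\varepsilon_1,\qquad|y_1|\lesssim\varepsilon_2,\qquad|\langle Je,z\rangle|\lesssim\sqrt{\delta+d}\,\varepsilon_1,\qquad|\langle Je,y_1\rangle|\lesssim\sqrt{\delta+d}\,\varepsilon_2 .$$
Expanding squares, we obtain
$$|y|^2\le\bar\rho^2-\varepsilon_3^2+C\varepsilon_2\varepsilon,\qquad\big|\rho'^2-|y|^2\big|\lesssim\varepsilon_1\varepsilon.\tag{8}$$
Now (6) follows from $\bar\rho^2\le\sum_j\pi_j\rho_j^2$ and the AM–GM inequality.

For (7), let $\sigma_j=\sqrt{1-\rho_j^2}$. Both vectors $\sigma s\pm\rho e$ have token norm $1$, so the parallelogram law gives $|y|^2+|J(\sigma s)|^2\le1$. Also $|J(\sigma s)|\ge\langle w,J(\sigma s)\rangle=\sum_j\pi_j\sigma_j$. Therefore
$$q(|y|)\le\delta+\sum_j\pi_jq(\rho_j).$$
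Both $|y|$ and $\rho'$ lie in $[0,1/2]$, where $q$ is a Lipschitz function of $\rho^2$. So (8) gives (7). ∎

### B.2 Backpropagation as a Random Walk

Fix the input, a vector $u_0$ with $\|u_0\|\le1/2$, an output token $i_L$, and a unit vector $w_L$. Put $u_l=J_lu_{l-1}$.

We define a walk from level $L$ down to level $0$. At a state $(i_l,w_l)$, apply Section B.1 to token $i_l$ of $T_l$, with $w=w_l$ and $u=u_{l-1}$. Move to $(j,s_j)$ with probability $\pi_j$, and stop with probability $\delta$.

Let $M_l$ be the component of $(u_l)_{i_l}$ along $w_l$, and let $R_l$ be the length of the orthogonal component. After stopping, set $w_l,M_l,R_l,\delta$ and the $\varepsilon_k$ to zero. Write $\mathbb E_l$ and $\operatorname{Var}_l$ for conditioning on the walk down to level $l$. Then $(M_l,R_l)=(m',\rho')$, and $(M_{l-1},R_{l-1})$ equals $(m_j,\rho_j)$ with probability $\pi_j$.

By induction, the backpropagated vector at level $l$ is the expectation of $w_l$ placed at token $i_l$. The chain rule and (5) give
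$$\big|\langle w_L,D^2F[u_0,u_0]_{i_L}\rangle\big|=\Big|\mathbb E\sum_l\langle w_l,H_l[u_{l-1},u_{l-1}]_{i_l}\rangle\Big|\lesssim\sqrt{\Gamma(E_1+E_2+E_3)},\tag{9}$$
where $E_k$ is the expected sum of $\varepsilon_k^2$ along the walk.

Put $\ell=\log(eL)$. Split the integral defining $[Z]$ at $L^{-1/2}$, and apply Cauchy–Schwarz to the upper part. This gives
$$[Z]^2\lesssim\delta+1/L+\ell\sum_j\pi_j|Z_j|^2 .$$
The expected sum of the $\delta$'s is the stopping probability, so it is at most $1$. The sequence $M_L,\dots,M_0$ is a bounded martingale, so the expected sum of its conditional variances is at most $1$. The first term of (6) telescopes in expectation. Hence
$$E_1\lesssim\ell,\qquad E_2\lesssim1+\ell\,\mathbb E\sum_l\operatorname{Var}_lR_{l-1},\qquad E_3\lesssim\ell+E_2.\tag{10}$$

It remains to bound the variances of $R$. Put $Q_l=q(R_l)+1/L$ and $\Psi(t)=t\log(Lt)$. On $[1/L,2]$, both $\Psi$ and $\Psi'$ lie in $[0,C\ell]$. The elementary inequality $t\log(t/t')-t+t'\ge(\sqrt t-\sqrt{t'})^2$, followed by (7), gives
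$$\operatorname{Var}_l\sqrt{Q_{l-1}}\le\mathbb E_l\Psi(Q_{l-1})-\Psi(\mathbb E_lQ_{l-1})\le\mathbb E_l\Psi(Q_{l-1})-\Psi(Q_l)+C\ell\,\varepsilon_1\varepsilon .$$
Moreover, $\rho=\sqrt q\sqrt{2-q}$ is a Lipschitz function of $\sqrt q$, and $|\sqrt{Q_l}-\sqrt{q(R_l)}|\le L^{-1/2}$. So
$$\operatorname{Var}_lR_{l-1}\lesssim\operatorname{Var}_l\sqrt{Q_{l-1}}+1/L .$$
Sum over $l$, and use Cauchy–Schwarz and (10):
$$E_2\lesssim\ell^2\Big(1+\sqrt{E_1(E_1+E_2+E_3)}\Big)\lesssim\ell^3+\ell^{5/2}\sqrt{E_2}.$$
Since $E_2$ is finite, $E_2\lesssim\ell^5$. Equations (9) and (10) now bound $D^2F$ on the diagonal by $C\sqrt\Gamma\,\ell^{5/2}$. Polarization completes the proof. ∎

## C Proof of Theorem 3

Constants here depend only on $\kappa$. Put $\zeta_l=\xi_l-1$, so that $\mathbb E\zeta_l=0$, $|\zeta_l|\le1$ and $\mathbb E\zeta_l^2\le2p$.

With $g_l=A_lf_l$, the DropPath block is $T_l+\alpha\zeta_lg_l$. Since $\lambda_l\le1$, its Lipschitz constant is at most
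$$\frac{1+\alpha\xi_l\operatorname{Lip}f_l}{1+\alpha\operatorname{Lip}f_l}=1+c_l\zeta_l,\qquad0\le c_l\le\alpha\kappa .$$
Let $y_l$ be the hidden state under DropPath, and let $Y_l$ be its Jacobian in $x$. Define
$$P_l=\prod_{i\le l}(1+c_i\zeta_i)\ge\|Y_l\|,\qquad Q_l=1+|y_l-x_l|^2 .$$

**Outputs.** We have
$$y_l-x_l=\big(T_l(y_{l-1})-T_l(x_{l-1})\big)+\alpha\zeta_lg_l(y_{l-1}),\qquad|g_l(y_{l-1})|\le2\kappa\sqrt{Q_{l-1}} .$$
Fix $k\in\{0,1,2\}$ and condition on the earlier masks. Then $(1+c_l\zeta_l)^kQ_l$ is a polynomial in $\zeta_l$ of degree at most four. Its constant term is at most $Q_{l-1}$, and its $j$-th coefficient is at most $C\alpha^jQ_{l-1}$ in absolute value. The linear term has mean zero, so induction gives
$$\mathbb E[P_l^kQ_l]\le e^{Cp\alpha^2L}.\tag{11}$$
The case $k=0$ is the first claim.

**Gradients.** Put $M=\sqrt{1+\alpha L}$ and $\beta^2=p\alpha^2LM^2$. Since $\mathbb EP_L=1$, the expected gradient error is at most $2$. We may therefore assume $\beta\le1$, and then (11) is bounded by a constant.

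Let $\phi_l=\langle w,T_L\circ\dots\circ T_{l+1}\rangle$ and $Z_l=Y_l^\top\nabla\phi_l(y_l)$. Then $Z_0=DF(x)^\top w$ and $Z_L=DF^\xi(x)^\top w$. Theorem 1 gives
$$\|D^2\phi_l\|\le CM,\qquad\|D^3\phi_l\|\le CM^2 .$$
With $T_l,g_l$ and their derivatives evaluated at $y_{l-1}$, define
$$\chi_l(t)=(DT_l+tDg_l)^\top\nabla\phi_l(T_l+tg_l).$$
Then
$$Z_l-Z_{l-1}=Y_{l-1}^\top\big(\chi_l(\alpha\zeta_l)-\chi_l(0)\big).$$
Also $|\chi_l'(0)|\le CM\sqrt{Q_{l-1}}$, and $|\chi_l''(t)|\le CM^2Q_{l-1}$ for $|t|\le1$.

Expand each increment to first order. The terms $\alpha\zeta_lY_{l-1}^\top\chi_l'(0)$ are martingale differences. By (11) with $k=2$, their sum has second moment at most $C\beta^2$. By (11) with $k=1$, the remainders have total expected norm at most $C\beta^2$. Hence $\mathbb E|Z_L-Z_0|\le C\beta$. ∎

## D Proof of Theorem 4

Let $u_l$ and $h_l$ be the first and second derivatives of $x_l$ along $\theta+tv$, and put $R=\alpha\sum_l|v_l|$.

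The path $u$ satisfies Lemma 3 with source $\alpha A_l\partial_\theta f_l[v_l]$, so $\|u\|_{\mathcal E}\le2\kappa R$. The path $h$ satisfies it with source
$$H_l[u_{l-1},u_{l-1}]+2\alpha A_l\partial_x\partial_\theta f_l[u_{l-1},v_l]+\alpha A_l\partial^2_\theta f_l[v_l,v_l].$$
Use (2) for the first term and $\|r\|_*\le\sum|r_l|$ for the others. This gives
$$|h_L|\le(12\sqrt\Gamma+4)\kappa^2R^2+\alpha\kappa\sum_l|v_l|^2 .$$
Finally, $R^2\le\alpha^2L\sum_l|v_l|^2$ and $\Gamma\le\kappa\alpha L$. ∎

## E Proof of Theorem 5

The line $\mathbb Re$ is invariant, with or without DropPath. Along it, $e$ is an eigenvector of every block Jacobian and of its transpose. So we may work on this line.

Put $a=\alpha/(1+\alpha)\in[\alpha/2,1/2]$ and $m(y)=1-(1+y^2)^{-1/2}$. The block becomes
$$T(y)=(1-a)y+an(y)=(1-am(y))\,y .$$
For $|y|\le1$, we have $y^2/4\le m(y)\le y^2/2$.

**Part 1.** For $0<y\le1$, we have $T(y)^{-2}\ge y^{-2}+a/2$. Hence $0\le F\le\sqrt{2/(aL)}$ on $[0,1]$, while $F'(0)=1$.

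By equivalence of norms on polynomials, there is $b_k>0$ such that any polynomial of degree less than $k$ with slope $1$ at $0$ reaches absolute value $b_kh$ on $[0,h]$. Take $h=2b_k^{-1}\sqrt{2/(aL)}$, which is at most $1$ for large $\alpha L$. The Taylor remainder of $F$ must then reach $b_kh/2$ on $[0,h]$. Therefore $\|D^kF\|\ge\frac12k!\,b_kh^{1-k}$.

**Part 2.** Start at $y_0=(aL)^{-1/2}\le1/2$, and add $te$ to every output bias. The block becomes $T+at$.

At $t=0$, we have $y_0/2\le y_l\le y_0$, and so
$$T'(y_l)\ge1-\frac3{2L},\qquad T''(y_l)=-3ay_l(1+y_l^2)^{-5/2}\le-cay_0 .$$
All products of consecutive slopes are thus bounded below by a constant, and $\partial_ty_l\ge cal$. The terms of $\partial_t^2y_L$ all have the same sign, so
$$|\partial_t^2y_L|\ge c\sum_{l<L}ay_0(al)^2\ge c'(aL)^{5/2}.$$
The weight perturbation has squared norm $L$, which gives the claim.

**Part 3.** The DropPath block is $T+a\zeta(1+n)$. Its slope $T'+a\zeta n'=1-a+a\xi n'$ is positive. Define the positive operator
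$$\mathcal KV(y)=\mathbb E\big[(T'+a\zeta n')\,V\big(T+a\zeta(1+n)\big)\big],$$
where $T,n$ and their derivatives are evaluated at $y$. Then $\mathbb E(F^\xi)'(0)=(\mathcal K^L1)(0)$.

Put $s^2=\mathbb E\zeta^2=p/(1-p)$, and define
$$h=(as^2)^{1/4},\qquad\lambda=ah^2=a^2s^2/h^2=sa^{3/2}.$$
For $\alpha$ small in terms of $p$, we have $8a\le h\le1/40$. Take
$$V(y)=1+\eta\,\varphi(y/h),\qquad\varphi(t)=e^{-t^2},\qquad\eta=1/400 .$$
We use $|\varphi'|\le1$, $|t\varphi'|\le1$ and $\varphi''\le1$ everywhere, and $\varphi''\le-3/4$ on $[-\frac12,\frac12]$. Split
$$\mathcal KV=T'\,V(T)+T'\,\mathbb E\big[V(T+a\zeta(1+n))-V(T)\big]+an'\,\mathbb E\big[\zeta V(T+a\zeta(1+n))\big].$$

*First term.* Let $\mu=am(y)\le1/2$. Then $T=(1-\mu)y$ and $1/2\le T'\le1-\mu$. Also
$$V(T)-V(y)\le\eta\log\frac1{1-\mu}\le2\eta\mu .$$
So the first term is at most $V(y)-\mu/2$.

*Third term.* Since $\mathbb E\zeta=0$ and $|V'|\le\eta/h$, this term is at most $2a^2s^2\eta/h=2\eta\lambda h\le\eta\lambda/20$.

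*Second term.* If $|y|\le h/4$, all arguments of $V$ lie in $[-h/2,h/2]$, and $1+n\ge3/4$. Taylor's formula then bounds this term by
$$-\tfrac12\cdot\tfrac12\cdot\tfrac9{16}\cdot\tfrac34\,\eta\lambda\le-\eta\lambda/10 .$$
If $|y|>h/4$, the term is at most $2\eta\lambda$, while $\mu/2\ge\lambda/128\ge3\eta\lambda$.

In both cases,
$$\mathcal KV\le V-\eta\lambda/20\le(1-\eta\lambda/40)V .$$
Since $1\le V\le2$, it follows that $\mathbb E(F^\xi)'(0)\le2e^{-\eta\lambda L/40}$. Finally, $\lambda\ge\sqrt p\,(\alpha/2)^{3/2}$. ∎

## F Comparison with Existing Works

The closest results are the compositional bounds of Entesari et al. [6, 7] and the sharpness calculus of Large et al. [8]. Their second-derivative bounds do not require third derivatives, and Section 5.3 shows that linear growth is then unavoidable. Theorems 1 and 2 use one more derivative, which GELU and SCSA provide, and improve the exponent. Wong et al. [9] measure weight perturbations by a maximum over layers, whereas Theorem 4 uses the Euclidean norm. Maass and Chizat [14] compare dropout with random gradient masking along training. Theorem 3 concerns a single pass and determines the admissible range of $\alpha$.

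Several ingredients are classical:

- Lemma 1 is the Landau–Glaeser inequality. Nesterov [18] uses a matrix version for the Hessian of a single convex function.
- Identity (1) is the permutation identity behind Christoffel symbols and Korn's inequality.
- The exchange of blocks one at a time in Appendix C follows Lindeberg's method.
- For diffeomorphisms in one dimension, the composition rule for the Schwarzian derivative is a precedent for third-order quantities that add.

To our knowledge, the estimate (2) for arbitrary nonexpansive blocks, the resulting bounds at all orders, the token-norm theorem, and the two residual thresholds are new.
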